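# Duels Between Losers Matter: Tight Bounds on Best-Response Regret in Contextual Dueling Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Saha and Krishnamurthy showed that $K$-armed contextual dueling bandits admit best-response regret $O(\sqrt{KT\log|\mathcal F|})$ when a class $\mathcal F$ models the entire preference matrix. We determine how far this bound can be improved when most of the model has no bearing on who wins. Suppose that the winner lies in a known shortlist, and that a smaller class $\mathcal G$ describes every duel involving a shortlisted action. Under mild size conditions, the minimax regret is, up to universal constants,
$$\min\Big\{T,\ (K\log|\mathcal G|)^{1/3}T^{2/3},\ \sqrt{KT}\,\big(\log|\mathcal G|\cdot\log|\mathcal F|\big)^{1/4}\Big\}.$$
The exponent of $\log|\mathcal F|$ can therefore be lowered from $1/2$ to $1/4$, and no further, although duels between losers are irrelevant to finding the winner. The upper bound is oracle-efficient. The lower bound holds even if one of two known actions is a Condorcet winner in every context. We also find the minimax rate when the learner is given a policy class that contains a Condorcet policy and is closed under best responses. With no further assumption, that rate scales as $T^{2/3}$, while policy regret scales as $\sqrt T$.

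## 1 Introduction

Comparisons are often easier to collect than numerical rewards, but they are harder to model. A general preference model must make a prediction for every pair of actions, including pairs that nobody intends to deploy. A search engine, for instance, may have a few serious candidates for its ranking rule and a long tail of experimental ones. It needs to know when an experimental rule beats a serious candidate. How two experimental rules compare seems beside the point.

Contextual dueling bandits [Dudík et al., 2015] formalize online learning from such comparisons. Saha and Krishnamurthy [2022] introduced *best-response regret* for this problem, which charges the learner in each round for the exploitability of its current strategy. Their algorithm, MinMaxDB, has regret $O(\sqrt{KT\log|\mathcal F|})$ whenever the true preferences lie in a finite class $\mathcal F$. This nearly matches the lower bound for standard contextual bandits [Agarwal et al., 2012].

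In the standard problem, however, irrelevant parts of a model cost nothing. Actions that are never optimal can be deleted, and Exp4 [Auer et al., 2002] replaces $|\mathcal F|$ by the number of optimal policies that $\mathcal F$ induces. The worst-case bound thus leaves a basic question unanswered:

> *How much of the preference model must a learner pay for in order to have low best-response regret?*

We answer it with matching upper and lower bounds for two kinds of prior knowledge.

### 1.1 Our contributions

Let $\mathcal P$ be the set of skew-symmetric matrices in $[-1,1]^{K\times K}$. The exploitability of a distribution $w\in\Delta_K$ in $P\in\mathcal P$ is
$$\mathrm{gap}(P,w):=\max_{a\in[K]}(Pw)[a].$$
It lies in $[0,1]$, since $w^\top Pw=0$. A distribution with zero gap is a *von Neumann winner*, and a single action with zero gap is a *Condorcet winner*.

Preferences are given by an unknown member $f^\star$ of a known class $\mathcal F$ of maps $\mathcal X\to\mathcal P$. In round $t$ the learner sees a context $x_t$ and chooses a distribution over pairs of actions. If $w_t$ is the average of its two marginals, then
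$$\mathrm{BR\text{-}Regret}_T:=\sum_{t=1}^T\mathrm{gap}(f^\star(x_t),w_t).$$

**Definition (Shortlist).** A *shortlist* for $\mathcal F$ assigns to each context a set $S(x)\subseteq[K]$ that supports a von Neumann winner of $f(x)$ for every $f\in\mathcal F$. Actions outside $S(x)$ are *outsiders*. The *relevant class* $\mathcal G$ consists of the restrictions of the functions $f\in\mathcal F$ to the entries $f(x)[a,c]$ with $a\in[K]$ and $c\in S(x)$.

The restriction of $f^\star$ determines the exploitability of every strategy on the shortlist, and hence a winner. It omits only the duels between two outsiders. Every class has the trivial shortlist $S(x)=[K]$, for which $\mathcal G=\mathcal F$.

Let $\mathfrak R(T,K,N,M)$ be the minimax expected best-response regret, in the worst case over classes and shortlists with $|\mathcal G|\le N$ and $|\mathcal F|\le M$. Our main result determines it.

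**Theorem 1.** *There is a universal constant $C$ such that, for all $K\ge10$, $T\ge3$ and $M\ge N\ge(K\log T)^C$,*
$$\mathfrak R(T,K,N,M)\asymp\min\Big\{T,\ (K\log N)^{1/3}T^{2/3},\ \sqrt{KT}\,(\log N\cdot\log M)^{1/4}\Big\}.\tag{1}$$
*The lower bound holds with i.i.d. contexts and a fixed shortlist of two actions, one of which is a Condorcet winner in every context.*

Three regimes are worth separating.

- When $N=M$, the rate is $\min\{T,\sqrt{KT\log M}\}$. MinMaxDB is then optimal up to a constant on a class with only two optimal policies. So $|\mathcal F|$ cannot be replaced by the number of optimal policies.
- When $\log N\ll\log M$, its guarantee improves by a factor of $(\log M/\log N)^{1/4}$.
- When $M$ is unrestricted, the regret scales as $T^{2/3}$, even though every duel needed to find the winner is well specified.

**Other contributions.**

**(1)** The upper bound is a reduction to two online regression oracles with polynomial overhead, and it applies to infinite classes. For example, if $\mathcal G$ is finite and $\mathcal F$ is a Hilbert-space ball, it gives regret of order $T^{3/5}$, where MinMaxDB gives $T^{3/4}$ (Section 5).

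**(2)** Suppose the learner instead knows $N$ policies that include a Condorcet policy and a best response to each of their members. The minimax regret is then
$$\Theta\big(\min\{T,\ (K^2\log N)^{1/3}T^{2/3},\ \sqrt{KT\log M}\}\big).$$
Nothing improves on the better of uniform exploration and MinMaxDB (Section 6).

**(3)** Both lower bounds rest on a lemma about adaptively testing hypotheses that are hashed to actions (Lemma 2). It loses no logarithmic factors, even though the learner may wait for favorable contexts.

### 1.2 Related work

**Contextual dueling bandits.** Dudík et al. [2015] measure *policy regret*, in which the opponent uses one policy from a class $\Pi$ for all rounds. They obtain $O(\sqrt{KT\log|\Pi|})$ by sparring, and $O((K^2\log|\Pi|)^{1/3}T^{2/3})$ by an efficient explore-first method.

The closest work is Saha and Krishnamurthy [2022]. Our algorithm extends their per-round minimax argument, which follows Foster and Rakhlin [2020]; see Foster et al. [2021] for the general theory. Their Section 5 gives a $3\times3$ matrix in which evaluating a nearly optimal action requires playing a bad one, and uses it to exclude a proof technique. That example inspired our constructions, which bound the regret of every algorithm.

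**Non-contextual games.** Without contexts, Zhang [2026], improving on Hait et al. [2026], attains duality gap $\tilde O(\sqrt{K/t})$ in every round $t$. Summing over rounds shows that best-response regret and policy regret have the same minimax rate there, up to logarithms. Section 6 shows that this equivalence fails with contexts.

**Offline learning and nuisance parameters.** In offline zero-sum games, it suffices for the data to cover unilateral deviations from an equilibrium, while covering only the equilibrium does not suffice [Cui and Du, 2022]. Huang et al. [2024] prove the negative statement for preference matrices. Our relevant class describes such unilateral deviations, and Theorem 1 shows that online regret depends on more. In semiparametric contextual bandits, by contrast, an arbitrary action-independent nuisance is compatible with $\sqrt T$ regret [Krishnamurthy et al., 2018].

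**Lower bound techniques.** Costly informative actions are the classical source of $T^{2/3}$ rates in partial monitoring [Cesa-Bianchi et al., 2006], and they drive the lower bounds for Borda regret [Saha et al., 2021; Wu et al., 2023]. In our construction the cost of information can itself be reduced by learning, which produces the fourth root.

Random advice and second-moment bounds for mixtures appear in the tight lower bounds for bandits with expert advice of Ito [2024] and Chase et al. [2025]. The former restricts the learner, and the latter uses an adaptive adversary. Lemma 2 combines this approach with a standard truncation of likelihood ratios to handle i.i.d. contexts and unrestricted learners.

## 2 Problem Setup

**Notation.** We write $[n]=\{1,\dots,n\}$, and $\Delta_S$ for the distributions on $S$, viewed as a subset of $\Delta_K$. The vector $e_i$ is the $i$-th basis vector and $\mathbf 1$ is the all-ones vector. For a set $A$, let $w[A]=\sum_{a\in A}w[a]$. Logarithms are natural, and $\asymp$ denotes equality up to universal constants.

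### 2.1 Online Regression Oracles

An online regression oracle for a class $\mathcal H$ repeatedly receives an input $z_s$, predicts $\hat y_s\in[-1,1]$, and then sees a label $y_s\in[-1,1]$. It may be queried for predictions without being updated. Only Section 5 uses oracles.

**Assumption 1.** For a known positive, concave, nondecreasing function $\mathrm{Reg}_{\mathcal H}$, every sequence of any length $n$ satisfies
$$\sum_{s\le n}(\hat y_s-y_s)^2-\inf_{h\in\mathcal H}\sum_{s\le n}(h(z_s)-y_s)^2\le\mathrm{Reg}_{\mathcal H}(n).$$

For a finite class, the aggregating algorithm achieves $\mathrm{Reg}_{\mathcal H}(n)=2\log|\mathcal H|$ [Vovk, 2001].

Suppose each label has conditional mean $h^\star(z_s)$ for some $h^\star\in\mathcal H$. Suppose also that we decide whether to pass an example to the oracle before seeing its label, and that we pass at most $n$ examples in expectation. Taking expectations and applying Jensen's inequality gives
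$$\mathbb E\sum_s\big(\hat y_s-h^\star(z_s)\big)^2\le\mathrm{Reg}_{\mathcal H}(n).\tag{2}$$

### 2.2 Setup and Objective

Contexts are drawn i.i.d. from a distribution $\mathcal D$. After seeing $x_t$, the learner draws a pair $(a_t,b_t)$ from its chosen distribution and observes $o_t\in\{\pm1\}$ with conditional mean $f^\star(x_t)[a_t,b_t]$. The realized play $\hat w_t:=(e_{a_t}+e_{b_t})/2$ has conditional mean $w_t$. We define
$$\mathfrak R(T,K,N,M):=\sup_{\mathcal X,\mathcal F,S}\ \inf_{\text{learner}}\ \sup_{f^\star\in\mathcal F,\ \mathcal D}\ \mathbb E[\mathrm{BR\text{-}Regret}_T],$$
where the outer supremum is subject to $|\mathcal G|\le N$ and $|\mathcal F|\le M$. Our lower bounds use a finite $\mathcal X$ with the uniform distribution, which the learner may know.

## 3 Warm up: Four Actions

This section explains the rate informally. No later proof depends on it.

Take the shortlist $\{1,2\}$ and an unknown function $\xi:\mathcal X\to\{\pm1\}$. If action 1 is the winner, let
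$$f^\star(x)=\begin{pmatrix}0&0&0&0\\0&0&-\epsilon&-\epsilon\\0&\epsilon&0&\delta\xi(x)\\0&\epsilon&-\delta\xi(x)&0\end{pmatrix}.$$
If action 2 is the winner, exchange the roles of 1 and 2. In the displayed case,
$$\mathrm{gap}(f^\star(x),w)=\epsilon\, w[2]+\delta\, w[\text{the weaker of 3 and 4}].$$

To tell the two cases apart, the learner must play outsiders about $n=1/\epsilon^2$ times. Otherwise it pays about $\epsilon T$. The stronger outsider is free to play, but identifying it requires knowing $\xi$. If $\xi$ ranges over $M$ unrelated functions, learning it takes about $(\log M)/\delta^2$ duels.

For $\delta\approx\sqrt{(\log M)/n}$, the learner therefore cannot find the free outsider in time, and its $n$ tests cost $\delta n$. Its regret is about
$$\min\big\{T/\sqrt n,\ \sqrt{n\log M}\big\}.$$
The worst choice of $n$ gives $\sqrt T(\log M)^{1/4}$, and the constraint $\delta\le1$ caps this at $T^{2/3}$.

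## 4 Main result: The Lower Bound

To obtain the dependence on $K$ and $N$, we hide both the informative outsider and the free outsider among many actions. Each is located by a secret key.

### 4.1 Hiding a key

Consider the following *probing game* with parameters $(k,H,T,n,\mu)$, where $0<\mu\le1/2$. A key $\kappa$ is uniform on $[H]$. Tables $X_1,\dots,X_T$ are uniform on $[k]^H$, and a prober holds a random seed $\omega$. All of these are independent. The *marked index* in round $t$ is $z_t=X_t[\kappa]$.

In round $t$ the prober knows $\mathcal I_t=(\omega,X_{1:t},o_{1:t-1})$. As a function of $\mathcal I_t$, it chooses

- an activity bit $\iota_t\in\{0,1\}$, subject to $\sum_t\iota_t\le n$ on every path;
- a test $\phi_t\in\mathbb R^k$ with $\sum_i\phi_t[i]=0$ and $\|\phi_t\|_1\le2\mu\iota_t$, so that $\|\phi_t\|_\infty\le\mu$;
- a guess $r_t\in\mathbb R^k_{\ge0}$ with $\|r_t\|_1\le\iota_t$.

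It then observes a sign $o_t$ with mean $\phi_t[z_t]$. Its *view* is $(\omega,X_{1:T},o_{1:T})$. Let $\mathbb P$ be the law of this game, and let $\mathbb Q$ be the *null* law under which the $o_t$ are independent fair signs. Fix $\alpha:=1/24$ for the rest of the paper.

**Lemma 2.** *There are universal constants $c_0,C_0>0$ with the following property. If $k\ge2$, $T\ge3$, $H\ge(k\log T)^{C_0}$ and $n\mu^2\le c_0k\log H$, then for every prober:*

*(i) the laws of the view under $\mathbb P$ and $\mathbb Q$ are within total variation distance $\alpha$;*

*(ii) $\mathbb E_{\mathbb P}\sum_tr_t[z_t]\le\frac1k\,\mathbb E_{\mathbb P}\sum_t\|r_t\|_1+\alpha n$.*

*Proof.* For $g\in[H]$, let
$$L^g_t=\prod_{s\le t}\big(1+o_s\phi_s[X_s[g]]\big).$$
This is a positive $\mathbb Q$-martingale, and $L_T^g$ is the density of the view given $\kappa=g$ with respect to $\mathbb Q$. Put $\theta=H^{1/4}$. Let $\tau_g$ be the first $t$ with $L_t^g>\theta$, or $\infty$ if there is none. Define
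$$W_t^g=L^g_{t-1}\mathbb 1\{\tau_g\ge t\}\in[0,\theta],\qquad d_t[i]=\frac1H\sum_gW_t^g\Big(\mathbb 1\{X_t[g]=i\}-\frac1k\Big).$$

*Step 1: every table splits the weights almost evenly.* Under $\mathbb Q$, the table $X_t$ is independent of $(W_t^g)_g$. Hoeffding's inequality gives $\mathbb Q(d_t[i]^2>s)\le2e^{-2s\sqrt H}$. A union bound and integration over $s$ yield
$$\mathbb E_{\mathbb Q}\max_{t,i}d_t[i]^2\le\rho^2:=\frac{\log(2ekT)}{2\sqrt H}.\tag{3}$$

We have $k\le H^{1/C_0}$ and $\log(2ekT)\le3k\log T\le3H^{1/C_0}$. Hence $k^2\rho^2\le\frac32H^{-1/4}$ once $C_0\ge12$. Since also $H\ge2^{C_0}$, we can fix $C_0$ so large that
$$k\rho\sqrt{\log H}\le\alpha/2\qquad\text{and}\qquad4/\log H\le\alpha/4.\tag{4}$$
In particular, $\rho\le\min\{1/k,\alpha/2\}$. Set $c_0=\alpha/64$.

Let $v_t\in\mathbb R^k$ be any function of $\mathcal I_t$ with $\|v_t\|_1\le\iota_t$. Given $\kappa=g$, the density of $\mathcal I_t$ is $L^g_{t-1}$. Averaging over $g$ and using (3), we get
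$$\mathbb E_{\mathbb P}\sum_t\mathbb 1\{\tau_\kappa\ge t\}\Big(v_t[z_t]-\frac1k\sum_iv_t[i]\Big)=\mathbb E_{\mathbb Q}\sum_t\langle v_t,d_t\rangle\le n\rho.\tag{5}$$

*Step 2: the true key is rarely stopped.* Let $\beta=\mathbb P(\tau_\kappa\le T)$ and $\Lambda=L^\kappa_{\tau_\kappa\wedge T}$. Given $\kappa$ and $\mathcal I_t$, Jensen's inequality bounds the mean of $\log(1+o_t\phi_t[z_t])$ by $\log(1+\phi_t[z_t]^2)\le\phi_t[z_t]^2$. Applying (5) with $v_t[i]=\phi_t[i]^2/(2\mu^2)$ gives
$$\mathbb E_{\mathbb P}\log\Lambda\le2\mu^2n(1/k+\rho)\le4c_0\log H.$$
On the other hand, $\log\Lambda\ge\mathbb 1\{\tau_\kappa\le T\}\log\theta-1/\Lambda$, and $\mathbb E_{\mathbb P}[1/\Lambda]=1$ by optional stopping. Therefore
$$\beta\le16c_0+4/\log H\le\alpha/2.$$

*Step 3: proof of (ii).* Apply (5) with $v_t=r_t$. The rounds after $\tau_\kappa$ add at most $n\beta$ in expectation, and $\rho+\beta\le\alpha$.

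*Step 4: proof of (i).* The view has density $\bar L=\frac1H\sum_gL_T^g$. Let $\tilde L=\frac1H\sum_gL^g_{\tau_g\wedge T}$. By optional stopping,
$$\mathbb E_{\mathbb Q}|\bar L-\tilde L|\le\frac1H\sum_g\mathbb E_{\mathbb Q}\big[(L_T^g+L^g_{\tau_g\wedge T})\mathbb 1\{\tau_g\le T\}\big]=2\beta.$$
Because each test sums to zero, $\tilde L-1=\sum_to_t\langle\phi_t,d_t\rangle$. These terms are martingale differences under $\mathbb Q$, so (3) gives $\mathbb E_{\mathbb Q}(\tilde L-1)^2\le4\mu^2n\rho^2$. By (4), the total variation distance is
$$\tfrac12\mathbb E_{\mathbb Q}|\bar L-1|\le\beta+\rho\mu\sqrt n\le\beta+\rho\sqrt{k\log H}\le\alpha.\qquad\blacksquare$$

### 4.2 The hard instance

Both lower bounds in this paper use the key ranges
$$H_1=\lfloor N^{1/8}\rfloor,\qquad H_2=\lfloor M^{1/8}\rfloor.$$
We choose $C$ large enough that $H_1\ge N^{1/9}\ge(K\log T)^{C_0}$ and $H_2\ge M^{1/9}$.

**Theorem 3.** *Under the conditions of Theorem 1, let $R$ be the right side of (1). There is a class with $|\mathcal G|\le N$, $|\mathcal F|\le M$ and a fixed two-action shortlist, on which every learner has expected best-response regret $\Omega(R)$ for some $f^\star$. In each model of the class, one shortlisted action is a Condorcet winner in all contexts.*

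*Proof.* **Construction.** Let $k=K-2\ge8$. The outsiders are $[k]$ and the shortlist is $S=\{k+1,k+2\}$. A context is a uniformly random pair of tables $(X,X')\in[k]^{H_1}\times[k]^{H_2}$.

A model is indexed by a winner $\sigma\in S$ and keys $g\in[H_1]$ and $h\in[H_2]$. Write $\bar\sigma$ for the other shortlisted action, and put $s=X[g]$ and $y=X'[h]$. The preference matrix is determined by skew-symmetry and
$$P[\cdot,\sigma]=0,\qquad P[i,\bar\sigma]=\epsilon\Big(\mathbb 1\{i=s\}-\frac1k\Big),\qquad P[i,j]=\delta\big(\mathbb 1\{i=y\}-\mathbb 1\{j=y\}\big)$$
for $i,j\in[k]$. Thus $\sigma$ is a Condorcet winner, $s$ beats $\bar\sigma$, and $y$ beats all other outsiders. We have $|\mathcal G|\le2H_1\le N$ and $|\mathcal F|\le2H_1H_2\le M$.

For a small universal constant $c_1\le1/2$, set
$$n=\Big\lceil\max\Big\{R,\frac{R^2}{K\log M}\Big\}\Big\rceil,\qquad\epsilon=\frac{c_1R}T,\qquad\delta=\frac{c_1R}n.$$
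Since $1\le R\le T$ and $R^2\le KT\log M$, we have $n\le T$. Hence $\epsilon\le\delta\le1/2$ and $\epsilon T=\delta n$. The definition of $R$ also gives
$$n\delta^2\le c_1^2K\log M,\qquad n\epsilon^2\le2c_1^2\max\Big\{\frac{R^3}{T^2},\frac{R^4}{KT^2\log M}\Big\}\le2c_1^2K\log N.$$
For small enough $c_1$, Lemma 2 therefore applies with budget $n$, both to $(H,\mu)=(H_1,\epsilon)$ and to $(H,\mu)=(H_2,\delta)$.

**Regret in one round.** For every $w\in\Delta_K$,
$$(Pw)[s]\ge\epsilon\big(1-\tfrac1k\big)w[\bar\sigma]-\delta w[y],\qquad(Pw)[y]\ge-\tfrac\epsilon kw[\bar\sigma]+\delta\big(w[S^c]-w[y]\big).$$
Both bounds remain valid when $s=y$. Adding them and using $k\ge8$ gives
$$2\,\mathrm{gap}(P,w)\ge\tfrac34\epsilon\,w[\bar\sigma]+\delta\big(w[S^c]-2w[y]\big).\tag{6}$$

Draw $(\sigma,g,h)$ uniformly and fix a learner. Let $\tau$ be the $n$-th round whose duel contains an outsider, or $T$ if there are fewer than $n$ such rounds. We halt the interaction after round $\tau$, which can only decrease the regret. Put $\nu=\sum_{t\le\tau}\hat w_t$.

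The event $\{t\le\tau\}$ is determined before round $t$, and the right side of (6) is linear in $w$. Writing $y_t$ for the value of $y$ in round $t$, we obtain
$$2\,\mathbb E[\mathrm{BR\text{-}Regret}_T]\ge\tfrac34\epsilon\,\mathbb E\nu[\bar\sigma]+\delta\,\mathbb E\nu[S^c]-2\delta\,\mathbb E\sum_{t\le\tau}\hat w_t[y_t].\tag{7}$$

**The learner cannot find $y$.** Condition on $(\sigma,g)$, and build a prober for the key $h$ that runs the learner. It uses its seed to generate the learner's randomness, the tables $X$, and the outcomes of all duels that involve a shortlisted action.

The prober is active in the rounds $t\le\tau$ that contain an outsider. It answers a duel $(i,j)$ between outsiders with the test $\delta(e_i-e_j)$, and uses the zero test otherwise. In active rounds its guess is the restriction of $\hat w_t$ to $[k]$. Lemma 2(ii) gives
$$\mathbb E\sum_{t\le\tau}\hat w_t[y_t]\le\tfrac18\mathbb E\nu[S^c]+\alpha n.\tag{8}$$

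**The learner cannot find $\sigma$.** Now condition on $(\sigma,h)$, and build a prober for the key $g$ in the same way. It answers a duel between an outsider $i$ and $\bar\sigma$ with the test $\pm\epsilon(e_i-\mathbf 1/k)$, where the sign depends on the order of the pair. It simulates everything else from its seed.

Under the null law, the learner faces the instance with $\epsilon=0$, which does not depend on $\sigma$. By Lemma 2(i), the joint law of $(\sigma,\nu)$ is therefore within distance $\alpha$ of a law under which $\sigma$ is uniform and independent of $\nu$. Under that law, the variable $\nu[\bar\sigma]-\nu[S]/2\in[-T/2,T/2]$ has mean zero. Hence
$$\mathbb E\nu[\bar\sigma]\ge\tfrac12\mathbb E\nu[S]-\alpha T.\tag{9}$$

**Conclusion.** Substitute (8) and (9) into (7), and use $\delta n=\epsilon T$:
$$2\,\mathbb E[\mathrm{BR\text{-}Regret}_T]\ge\mathbb E\Big[\tfrac38\epsilon\,\nu[S]+\tfrac34\delta\,\nu[S^c]\Big]-3\alpha\epsilon T.$$
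If $n$ rounds contain an outsider, then $\nu[S^c]\ge n/2$. Otherwise $\nu[S]+\nu[S^c]=T$. Since $\delta\ge\epsilon$, the bracket is at least $\frac38\epsilon T$ in both cases. The regret averaged over models is thus at least $\epsilon T/8=c_1R/8$. $\blacksquare$

**Remark 1 (Unique winners).** The result does not depend on ties. Let $\sigma$ beat every other action by a margin $\zeta>0$. It is then the unique von Neumann winner, so the class has exactly two optimal policies. Each gap changes by at most $\zeta$, and the law of the interaction changes by at most $\zeta T$ in total variation. The lower bound survives when $\zeta$ is a small enough multiple of $T^{-2}$.

## 5 A Matching Oracle-Efficient Algorithm

The lower bound suggests how to proceed. The learner should test the shortlist in a small fraction of the rounds, and learn just enough about the outsiders to make those tests cheap.

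Fix a context and write $S=S(x)$. An oracle for $\mathcal F$ predicts a matrix $Y\in\mathcal P$, and an oracle for $\mathcal G$ predicts a matrix $Z\in[-1,1]^{[K]\times S}$. The two predictions need not agree. Given $\eta\in[0,1/2]$ and $\lambda>0$, we seek a *champion* $u\in\Delta_S$ and a *challenger* $p\in\Delta_K$ such that, for all $a\in[K]$ and $c\in S$,
$$(1-\eta)\big((Zu)[a]-(Z^\top p)[c]\big)+\eta\,(Yp)[a]+\frac\lambda{p[a]}+\frac\lambda{u[c]}\le4K\lambda.\tag{10}$$
The less reliable prediction $Y$ enters only with weight $\eta$.

**Lemma 4.** *The convex system (10) is feasible, even with $3K\lambda$ on the right. Let $(p,u)$ be any solution and put $w=(1-\eta)u+\eta p$. If $P\in\mathcal P$ has a von Neumann winner in $\Delta_S$, then*
$$\mathrm{gap}(P,w)\le4K\lambda+\frac{\mathrm{err}_{\mathcal G}}\lambda+\frac{\eta^2\,\mathrm{err}_{\mathcal F}}{2\lambda},$$
*where*
$$\mathrm{err}_{\mathcal G}=\mathbb E_{a\sim p,\,c\sim u}\big(P[a,c]-Z[a,c]\big)^2,\qquad\mathrm{err}_{\mathcal F}=\mathbb E_{a,b\sim p}\big(P[a,b]-Y[a,b]\big)^2.$$
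*If $Y=0$, the last term of the bound may be replaced by $\eta$.*

*Proof.* Averaging the left side of (10) over $a\sim q\in\Delta_K$ and $c\sim v\in\Delta_S$ gives
$$\Psi=\Big[(1-\eta)(q^\top Zu-p^\top Zv)+\eta\,q^\top Yp\Big]+\lambda\sum_a\frac{q[a]}{p[a]}+\lambda\sum_{c\in S}\frac{v[c]}{u[c]}.$$
Let $\zeta=\min\{1/5,K\lambda/4\}$. Restrict to $p=(1-\zeta)p'+\zeta\,\mathrm{Unif}([K])$ and $u=(1-\zeta)u'+\zeta\,\mathrm{Unif}(S)$, with $(p',u')\in\Delta_K\times\Delta_S$. Then $\Psi$ is continuous, convex in $(p',u')$ and linear in $(q,v)$. By the minimax theorem, it suffices to make $\Psi\le3K\lambda$ for each fixed $(q,v)$.

Take $(p',u')=(q,v)$. The bracket is linear in $(p,u)$. It vanishes at $(p,u)=(q,v)$ because $q^\top Yq=0$, and it is at most $2$ at the uniform distributions. Hence
$$\Psi\le2\zeta+\frac{2K\lambda}{1-\zeta}\le3K\lambda.$$

For the gap bound, let $a$ be a best response to $w$, and let $u^\star\in\Delta_S$ be a winner of $P$. Since $p^\top Pu^\star\le0$, some $c\in S$ has $(P^\top p)[c]\le0$. Therefore
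$$\mathrm{gap}(P,w)\le(1-\eta)\big((Pu)[a]-(P^\top p)[c]\big)+\eta\,(Pp)[a].$$
Let $A=P-Z$ on the columns in $S$, and let $B=P-Y$. By (10),
$$\mathrm{gap}(P,w)\le4K\lambda-\frac\lambda{p[a]}-\frac\lambda{u[c]}+|(Au)[a]|+|(A^\top p)[c]|+\eta\,|(Bp)[a]|.$$
By Jensen's inequality, $p[a](Au)[a]^2$ and $u[c](A^\top p)[c]^2$ are at most $\mathrm{err}_{\mathcal G}$, and $p[a](Bp)[a]^2\le\mathrm{err}_{\mathcal F}$. The AM-GM inequality then gives
$$|(Au)[a]|\le\frac\lambda{2p[a]}+\frac{\mathrm{err}_{\mathcal G}}{2\lambda},\qquad|(A^\top p)[c]|\le\frac\lambda{2u[c]}+\frac{\mathrm{err}_{\mathcal G}}{2\lambda},\qquad\eta|(Bp)[a]|\le\frac\lambda{2p[a]}+\frac{\eta^2\mathrm{err}_{\mathcal F}}{2\lambda}.$$
Substituting proves the claim. If $Y=0$, use $|(Bp)[a]|\le1$ in place of the third bound. $\blacksquare$

> **Algorithm 1: ShortlistDB$(\eta,\lambda)$.** In each round $t$:
>
> 1. Observe $x_t$ and query the two oracles for $Y_t$ and $Z_t$.
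> 2. Find $(p_t,u_t)$ satisfying (10) with $S=S(x_t)$.
> 3. Play one duel, chosen as follows.
>    - With probability $\eta$, draw it from $p_t\times u_t$ and pass the outcome to the $\mathcal G$-oracle.
>    - With probability $\eta/2$, draw it from $p_t\times p_t$ and pass the outcome to the $\mathcal F$-oracle.
>    - Otherwise, draw it from $u_t\times u_t$ and discard the outcome.

To keep $Y_t$ skew-symmetric, we query the $\mathcal F$-oracle only on pairs $a<b$. A duel in the opposite order is passed to it reversed, with its label negated. A duel of an action against itself is not passed to it.

**Theorem 5.** *Suppose both oracles satisfy Assumption 1. For any $n\in(0,T/2]$, Algorithm 1 with $\eta=n/T$ and a suitable $\lambda$ guarantees*
$$\mathbb E[\mathrm{BR\text{-}Regret}_T]\le4T\sqrt{\frac{K\,\mathrm{Reg}_{\mathcal G}(n)}n}+4\sqrt{Kn\,\mathrm{Reg}_{\mathcal F}(n)}.$$
*With $Y_t=0$ and no $\mathcal F$-oracle, the bound holds with its second term replaced by $n$. Both statements remain true for adversarially chosen contexts.*

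*Proof.* The average marginal of the duel in round $t$ is $(1-\eta)u_t+\eta p_t$, so Lemma 4 applies. Each oracle receives at most $n$ examples in expectation. By (2),
$$\eta\,\mathbb E\sum_t\mathrm{err}_{\mathcal G,t}\le\mathrm{Reg}_{\mathcal G}(n),\qquad\frac\eta2\,\mathbb E\sum_t\mathrm{err}_{\mathcal F,t}\le\mathrm{Reg}_{\mathcal F}(n).$$
Summing Lemma 4 bounds the expected regret by $4K\lambda T+V/\lambda$, where
$$V=\mathrm{Reg}_{\mathcal G}(n)/\eta+\eta\,\mathrm{Reg}_{\mathcal F}(n).$$
The choice $\lambda=\sqrt{V/(4KT)}$ gives $4\sqrt{KTV}$, which is at most the stated bound. When $Y_t=0$, take $V=\mathrm{Reg}_{\mathcal G}(n)/\eta$ and add $\eta T=n$. $\blacksquare$

**Corollary 6.** *Algorithm 1 has the following guarantees in expectation.*

- *If $|\mathcal G|\le N$ and $|\mathcal F|\le M$ with $M\ge N\ge2$, then $n=\frac T2\sqrt{\log N/\log M}$ gives regret at most $12\sqrt{KT}(\log N\log M)^{1/4}$.*
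- *If $|\mathcal G|\le N$ with $N\ge2$ and $T\ge K\log N$, then $Y_t=0$ and $n=\frac12(K\log N)^{1/3}T^{2/3}$ give regret at most $9(K\log N)^{1/3}T^{2/3}$.*
- *If $|\mathcal G|\le N$ with $N\ge2$ and $\mathrm{Reg}_{\mathcal F}(n)=O(\sqrt n)$, as for online gradient descent on a Hilbert-space ball with bounded features, then $n=\frac12T^{4/5}$ gives regret $O(\sqrt{K\log N}\,T^{3/5})$.*

The first two items and the trivial bound $T$ give the upper bound in (1). Together with Theorem 3, **this proves Theorem 1.**

**Remark 2 (Computation).** System (10) has at most $2K$ variables and $K^2$ convex constraints, and it is feasible with slack $K\lambda$. The ellipsoid method solves it in time polynomial in $K$ and $\log(1/\lambda)$.

**Remark 3 (Finding the winner).** Suppose regret is ignored. Solve (10) with $\eta=0$, draw every duel from $p_t\times u_t$, and pass it to the $\mathcal G$-oracle. By Lemma 4 and (2), with $\lambda$ tuned, the champions over $n$ rounds have average expected gap $O(\sqrt{K\log N/n})$. So the dependence on $M$ in Theorem 1 comes entirely from the cost of exploring.

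## 6 Discussion: A Barrier for Policy-Based Assumptions

One may hope to replace the preference model by a sufficiently expressive policy class. Call a class $\Pi$ of maps $\mathcal X\to[K]$ *complete* for $f$ if both of the following hold:

1. Some $\pi^\star\in\Pi$ selects a Condorcet winner of $f(x)$ in every context $x$.
2. For each $\pi\in\Pi$, some $\psi\in\Pi$ satisfies $\psi(x)\in\arg\max_af(x)[a,\pi(x)]$ in every context $x$.

Such a class contains a perfect policy, and duels within the class measure the exact exploitability of each member. Define $\mathfrak R^{\rm pol}(T,K,N,M)$ as in Section 2.2, with the shortlist replaced by a known class of at most $N$ policies that is complete for every $f\in\mathcal F$.

**Theorem 7.** *There is a universal constant $C$ such that, for all $K\ge26$, $T\ge3$ and $M\ge N\ge(K\log T)^C$,*
$$\mathfrak R^{\rm pol}(T,K,N,M)\asymp\min\Big\{T,\ (K^2\log N)^{1/3}T^{2/3},\ \sqrt{KT\log M}\Big\}.\tag{11}$$

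The proof is in Appendix A. In the hard instance, each false candidate has its own best response in $\Pi$, which is hard to locate and expensive to play. A further action, whose policy is absent from $\Pi$, beats all false candidates at once, so mixing them does not help. The learner must refute the candidates one at a time, which produces the factor $K^2$.

When $M$ is unrestricted, Theorem 7 shows that the explore-first rate of Dudík et al. [2015] is optimal for best-response regret, in all of $K$, $N$ and $T$. On the same instances, their sparring algorithm has policy regret $O(\sqrt{KT\log N})$. The two notions of regret thus have different exponents in $T$, even when the comparator class is closed under best responses. This barrier is statistical. It is separate from the computational question about policy regret raised by Saha and Krishnamurthy [2022].

Our results have three limits. The lower bounds require $N\ge(K\log T)^C$. They are worst-case statements in which the winner has little or no margin, so they leave room for gap-dependent improvements. Finally, the class in Theorem 7 need not contain best responses to *mixtures* of its members. It would be interesting to know how the rate improves under closure for mixtures of $r$ policies as $r$ grows.

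## A Appendix for Section 6

### A.1 Upper bound in Theorem 7

The bound $T$ is trivial. The bound $O(\sqrt{KT\log M})$ is that of MinMaxDB, and it also follows from Corollary 6 with the trivial shortlist. For the middle term we may assume $T\ge K^2\log N$, and we use uniform exploration as in Dudík et al. [2015].

Play uniformly random pairs for $n=\lceil(K^2\log N)^{1/3}T^{2/3}\rceil$ rounds. Note that $K^2\log N\le n\le T$. For $\psi,\pi\in\Pi$, estimate $m(\psi,\pi)=\mathbb E_xf^\star(x)[\psi(x),\pi(x)]$ by
$$\hat m(\psi,\pi)=\frac1n\sum_{t\le n}K^2o_t\,\mathbb 1\{a_t=\psi(x_t),\ b_t=\pi(x_t)\}.$$
The summands are i.i.d. and unbiased. They are bounded by $K^2$ in absolute value and have second moment $K^2$. Bernstein's inequality and a union bound over the $N^2$ pairs give
$$\mathbb E\max_{\psi,\pi}|\hat m(\psi,\pi)-m(\psi,\pi)|=O\big(\sqrt{K^2\log N/n}\big).$$

In the remaining rounds, use $\hat\pi\in\arg\min_\pi\max_\psi\hat m(\psi,\pi)$ for both actions. By completeness, $\max_\psi m(\psi,\pi)$ is the expected gap of $\pi$, and it is zero for $\pi^\star$. The expected gap of $\hat\pi$ is therefore at most twice the maximal estimation error. The total regret is $n+O(T\sqrt{K^2\log N/n})$, as required. $\blacksquare$

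### A.2 Lower bound in Theorem 7

**Construction.** Let $R$ be the right side of (11), and let $H_1,H_2$ be as in Section 4.2. Put
$$k=\lfloor(K-2)/3\rfloor\ge\max\{8,K/4\},\qquad J=\min\big\{k,\lfloor4\log M/\log N\rfloor\big\}\ge4.$$
Partition the actions into

- a set $\mathsf C$ of $J$ candidates;
- two sets $\mathsf W$ and $\mathsf U$ of $k$ actions each;
- a single action $\mathsf e$;
- a nonempty set $\mathsf D$ containing all remaining actions.

A context consists of independent uniform tables $X^j\in\mathsf W^{H_1}$, one for each $j\in\mathsf C$, and $X'\in\mathsf U^{H_2}$. A model is indexed by a winner $\sigma\in\mathsf C$, keys $g_j\in[H_1]$ for $j\in\mathsf C$, and a key $h\in[H_2]$. Put $s_j=X^j[g_j]$ and $y=X'[h]$. The following entries and their skew-symmetric counterparts are the only nonzero ones:
$$\begin{aligned}
&\text{(a)}\quad P[i,j]=\epsilon\big(\mathbb 1\{i=s_j\}-\tfrac1k\big),&&i\in\mathsf W,\ j\in\mathsf C\setminus\{\sigma\};\\
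&\text{(b)}\quad P[i,j]=\epsilon\big(\mathbb 1\{i=y\}-\tfrac1k\big),&&i\in\mathsf U,\ j\in(\mathsf C\setminus\{\sigma\})\cup\{\mathsf e\};\\
&\text{(c)}\quad P[i,j]=\epsilon\big(\mathbb 1\{i=y\}-\mathbb 1\{j=y\}\big),&&i,j\in\mathsf U;\\
&\text{(d)}\quad P[j,d]=P[d,\mathsf e]=P[\mathsf e,i]=1,&&j\in\mathsf C,\ d\in\mathsf D,\ i\in\mathsf W.
\end{aligned}$$

Let $\Pi$ contain the constant policies with values in $\mathsf C\cup\mathsf D\cup\{\mathsf e\}$, and the policies $x\mapsto X^j[g]$ for all $j\in\mathsf C$ and $g\in[H_1]$. For large $C$,
$$|\Pi|\le K+JH_1\le N,\qquad|\mathcal F|\le JH_1^JH_2\le KM^{5/8}\le M.$$

The class $\Pi$ is complete for every model:

- The action $\sigma$ is a Condorcet winner, and so is a best response to itself.
- A best response to any other candidate $j$ is the policy $x\mapsto X^j[g_j]$.
- By (d), every remaining policy in $\Pi$ is beaten by the maximal margin $1$ by a constant policy in $\Pi$.

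For a small universal constant $c_2\le1/2$, set
$$\epsilon=c_2R/T,\qquad n=\lceil4\epsilon T\rceil\le3R,\qquad n'=\lfloor8n/J\rfloor.$$
The definitions of $R$ and $J$ give
$$R^3/T^2\le K\min\{K\log N,\log M\}\le4KJ\log N.$$
Hence $T\epsilon^2\le c_2^2K\log M$ and $n'\epsilon^2\le96c_2^2K\log N$. For small enough $c_2$, Lemma 2 applies with $\mu=\epsilon$, both to the key $h$ with budget $T$ and to any key $g_j$ with budget $n'$.

**Regret in one round.** For every $w\in\Delta_K$,
$$\begin{aligned}
(Pw)[\sigma]&=w[\mathsf D],\\
(Pw)[\mathsf e]&\ge w[\mathsf W]-w[\mathsf D]-\epsilon w[y],\\
(Pw)[y]&\ge\tfrac78\epsilon\big(w[\mathsf C]-w[\sigma]+w[\mathsf e]+w[\mathsf U]\big)-\epsilon w[y].
\end{aligned}$$
Add twice the first line to the other two, and use $\epsilon\le1/2$:
$$4\,\mathrm{gap}(P,w)\ge\tfrac12w[\mathsf W]+\tfrac78\epsilon\,(1-w[\sigma])-2\epsilon\,w[y].$$

Draw all model parameters independently and uniformly, and fix a learner. Let $\tau$ be the $n$-th round whose duel contains an action of $\mathsf W$, or $T$ if there are fewer than $n$ such rounds. Halt after round $\tau$, and put $\nu=\sum_{t\le\tau}\hat w_t$.

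Either $\nu[\mathsf W]\ge n/2\ge2\epsilon T$ or $\tau=T$. In both cases $\frac12\nu[\mathsf W]+\frac78\epsilon\tau\ge\frac78\epsilon T$. Summing over rounds as in (7) gives
$$4\,\mathbb E[\mathrm{BR\text{-}Regret}_T]\ge\tfrac78\epsilon\big(T-\mathbb E\nu[\sigma]\big)-2\epsilon\,\mathbb E\sum_{t\le\tau}\hat w_t[y_t].\tag{12}$$

**Three experiments.** We compare three versions of the halted interaction.

- Experiment 1 is the real one.
- Experiment 2 sets the entries (b) and (c) to zero.
- Experiment 3 does the same, and also extends rule (a) to $j=\sigma$.

Condition on all parameters except $h$, and identify $\mathsf U$ with $[k]$. A prober for $h$ answers duels of type (b) with the tests $\pm\epsilon(e_i-\mathbf 1/k)$ and duels of type (c) with the tests $\epsilon(e_i-e_j)$. It simulates everything else from its seed. In rounds $t\le\tau$, its guess is the restriction of $\hat w_t$ to $\mathsf U$.

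For this prober, the real law produces Experiment 1 and the null law produces Experiment 2. By Lemma 2, the joint laws of $\sigma$ and the learner's history in these two experiments are within distance $\alpha$. Moreover, in Experiment 1,
$$\mathbb E\sum_{t\le\tau}\hat w_t[y_t]\le\big(\tfrac18+\alpha\big)T.\tag{13}$$

Let $\mathcal E$ be the event that more than $n'$ of the rounds $t\le\tau$ pair $\sigma$ with an action of $\mathsf W$. Define $\Xi=T$ on $\mathcal E$ and $\Xi=\nu[\sigma]$ otherwise, so that $\nu[\sigma]\le\Xi\le T$.

In Experiment 3 the preferences do not depend on $\sigma$, so $\sigma$ is independent of the learner's history. Thus $\mathbb E_3\nu[\sigma]\le T/J$, and the expected number of rounds pairing $\sigma$ with $\mathsf W$ is at most $n/J$. By Markov's inequality, $\mathcal E$ has probability at most $1/8$. Hence $\mathbb E_3\Xi\le\frac38T$.

Finally, condition on all parameters except $g_\sigma$, and identify $\mathsf W$ with $[k]$. A prober for $g_\sigma$ answers duels between $\sigma$ and $i\in\mathsf W$ with the tests $\pm\epsilon(e_i-\mathbf 1/k)$, and simulates all other duels as in Experiment 2. If the learner requests an $(n'+1)$-th such duel, the prober stops without answering, since it already knows that $\Xi=T$.

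This prober has budget $n'$, and its view determines $\Xi$. Its real law corresponds to Experiment 3 and its null law to Experiment 2. Lemma 2(i), together with the comparison of Experiments 1 and 2, gives
$$\mathbb E_1\nu[\sigma]\le\mathbb E_1\Xi\le\mathbb E_2\Xi+\alpha T\le\mathbb E_3\Xi+2\alpha T\le\big(\tfrac38+2\alpha\big)T.\tag{14}$$

**Conclusion.** Substituting (13) and (14) into (12), with $\alpha=1/24$, gives
$$4\,\mathbb E[\mathrm{BR\text{-}Regret}_T]\ge\epsilon T\Big[\tfrac78\big(\tfrac58-2\alpha\big)-\tfrac14-2\alpha\Big]=\tfrac9{64}\,\epsilon T.$$
Some model in $\mathcal F$ therefore forces expected regret at least $c_2R/32$. $\blacksquare$
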